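# Existence of mixed equilibria via Ekeland's principle without the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium versions of Ekeland's principle usually rest on the triangle inequality or on cyclic antimonotonicity. We prove a version on complete metric spaces that allows cycles, and in which the approximate equilibrium is a probability measure. The bifunction is lower bounded and lower semicontinuous in its second variable, vanishes on the diagonal, and satisfies $f(x,y)+f(y,x)\ge0$. On closed subsets of a Euclidean space nothing else is needed. In general we also exclude certain escalating sequences of measures. For bounded bifunctions that are equicontinuous in the first variable, the two-point inequality and this exclusion are also necessary, if the principle is to survive the addition of every difference $g(y)-g(x)$ with $g$ lower bounded and lower semicontinuous. When $f$ is such a difference plus a bounded continuous skew form of rank $r$, a measure with $r+1$ atoms suffices. The case $r=0$ gives back the principles of Bianchi, Kassay and Pini and of Castellani and Giuli. We also treat a class of systems with pairwise zero-sum coupling.

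*Keywords:* Equilibrium problem; Ekeland's principle; Mixed equilibrium; Antimonotone bifunction; System of equilibrium problems

## 1. Introduction

Given a set $D$ and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for

$$\bar x\in D\quad\text{with}\quad f(\bar x,y)\ge0,\quad\forall y\in D.\tag{EP}$$

When $D=\prod_{i\in I}D_i$ and $f_i:D\times D_i\to\mathbb R$, the corresponding system asks for

$$\bar x\in D\quad\text{with}\quad f_i(\bar x,y_i)\ge0,\quad\forall i\in I,\ \forall y_i\in D_i.\tag{SEP}$$

Bianchi, Kassay and Pini [2] studied both problems without convexity, by means of a version of Ekeland's principle [9]; see also Oettli and Théra [16]. In [2, Theorem 2.1], $D$ is a closed subset of a Euclidean space with distance $d$, the functions $f(x,\cdot)$ are lower bounded and lower semicontinuous, $f(x,x)=0$, and

$$f(z,x)\le f(z,y)+f(y,x),\quad\forall x,y,z\in D.\tag{1.1}$$

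The conclusion is that for all $\varepsilon>0$ and $x_0\in D$ some $\bar x$ satisfies

$$f(x_0,\bar x)+\varepsilon d(x_0,\bar x)\le0,\qquad f(\bar x,y)+\varepsilon d(\bar x,y)>0\quad\forall y\ne\bar x.\tag{1.2}$$

Much later work has aimed at weakening (1.1). Castellani and Giuli [5] replaced it by an estimate $f(x,y)\ge g(y)-g(x)$, with $g$ lower bounded and lower semicontinuous. The existence of such an estimate with some real function $g$ amounts to cyclic antimonotonicity: the sum of $f$ along every cycle is nonnegative. Further developments, including weaker semicontinuity assumptions, are in [1,7,12]. These results produce an approximate equilibrium *point*. No theorem of that form can cover even the three-point game rock–paper–scissors, which has no such point for small $\varepsilon$.

In this paper we keep only the inequality for cycles of length two, and we allow the solution to be a probability measure. Theorem 2.1 gives averaged forms of both inequalities in (1.2) on any complete metric space, provided $f$ has no escalating sequence (Definition 2.1). This proviso follows from the hypotheses of [2] or of [5], and it is automatic in Euclidean spaces. No convexity is assumed, and no continuity in the first variable. The pure conclusions of [2, Theorem 2.1] and [5] follow as the rank zero case of a bound on the number of atoms. We do not pursue the weaker forms of semicontinuity considered in [1,7,12].

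The generality has two costs: the solution may have to be mixed, and the first inequality holds with any constant $\lambda<\varepsilon$ in place of $\varepsilon$. Examples 2.1 and 4.1 show that neither can be avoided. Theorem 4.1 shows, for bounded bifunctions equicontinuous in the first variable, that our substitutes for (1.1) are necessary for the principle to be stable under addition of differences $g(y)-g(x)$.

Our proof borrows from Borwein and Preiss [3] the device of summing a series of perturbations. Ekeland's principle was applied to convex minimax problems by McLinden [15]. The closest relative of our key lemma is the strict Brøndsted–Rockafellar theorem of Marques Alves and Svaiter [14] for monotone operators. Their inequality on the bidual plays a role like that of our condition on sequences, and they have a similar loss in the constants. Double limit conditions go back to Grothendieck [11] and were linked with minimax theorems by Young [18]. Holzman [13] showed that the larger number game is the only obstruction to the minimax equality in all subgames of a win-lose game. Those theorems concern values, hence additive errors, whereas the error in Ekeland's principle is proportional to the distance. Equilibria in metric spaces under a generalized convexity assumption were recently studied in [6].

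## 2. Ekeland's principle for mixed equilibria

Throughout, $(D,d)$ is a nonempty complete metric space. Let $\mathcal P$ be the set of Radon probability measures on $D$, and $\mathcal P_0$ the subset of finitely supported ones. We write $\psi(\mu)=\int\psi\,d\mu$. Given $x_0\in D$, we put $m(x)=d(x_0,x)$, so that $m(\mu)$ is the first moment of $\mu$.

Let $\mathcal B$ be the set of 1-Lipschitz functions $\psi:D\to[-1,1]$, and give the linear span of $\mathcal P$ the norm $\|\sigma\|=\sup_{\psi\in\mathcal B}\int\psi\,d\sigma$. We use the following standard facts [8, Chapter 11].

- $\mathcal P$ is complete, and its convergent sequences are the weakly convergent ones.
- Uniformly tight subsets of $\mathcal P$ are relatively compact.
- If $\psi$ is lower bounded and lower semicontinuous, then $\mu\mapsto\psi(\mu)$ is lower semicontinuous.

Separability of $D$ is not needed here, since countably many Radon measures live on a closed separable subset.

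We extend $f$ bilinearly to $\mathcal P_0\times\mathcal P_0$. If the functions $f(x,\cdot)$ are lower bounded and lower semicontinuous, then $f(p,\mu)\in(-\infty,+\infty]$ is defined by integration for $p\in\mathcal P_0$ and $\mu\in\mathcal P$. By $f(\mu,y)$ we mean the supremum of $w(\mu)$ over all $\mu$-integrable $w\le f(\cdot,y)$. This is the usual integral whenever the latter is defined. Points are identified with Dirac measures.

**Definition 2.1.** A sequence $(p_n)$ in $\mathcal P_0$ is *escalating* for $f$ if

$$\sup_n m(p_n)<\infty,\qquad\inf_{n\ne k}\|p_n-p_k\|>0,\qquad\sup_{n<k}f(p_n,p_k)<0.$$

This notion does not depend on $x_0$. Our main result is the following.

**Theorem 2.1.** *Suppose that*

(i) *for each $x\in D$, the function $f(x,\cdot)$ is lower bounded and lower semicontinuous;*

(ii) *$f(x,x)=0$ and $f(x,y)+f(y,x)\ge0$ for all $x,y\in D$;*

(iii) *$f$ has no escalating sequence.*

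*Let $x_0\in D$ and $0<\lambda<\varepsilon$. Then there are $\mu\in\mathcal P$ with finite first moment, and $\varphi:D\to\mathbb R$ with Lipschitz constant less than $\varepsilon$, such that*

$$f(x_0,\mu)+\lambda\int d(x_0,x)\,d\mu(x)\le0,\tag{2.1}$$

$$f(\mu,y)+\varphi(y)-\varphi(\mu)\ge0,\quad\forall y\in D.\tag{2.2}$$

*In particular,*

$$f(\mu,y)+\varepsilon\int d(x,y)\,d\mu(x)>0\quad\text{whenever }\delta_y\ne\mu.\tag{2.3}$$

The proof rests on a theorem of the alternative.

**Lemma 2.1.** *Let $K$ be a bounded, complete, convex subset of a normed space, let $C\subseteq K$ be convex, and let $c_0\in C$. Let $G:C\times K\to(-\infty,+\infty]$ be lower semicontinuous in its second variable. Assume that, on $C\times C$, it is finite, concave in the first variable and convex in the second. Assume also that no sequence $(x_n)$ in $C$ satisfies*

$$\sup_nG(c_0,x_n)<\infty,\qquad\inf_{n\ne k}\|x_n-x_k\|>0,\qquad\sup_{n<k}G(x_n,x_k)<0.\tag{2.4}$$

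*Then for every $\eta>0$ at least one of the following holds:*

(a) *some $\bar x\in C$ satisfies $G(\bar x,y)\ge-\eta\|y-\bar x\|$ for all $y\in C$;*

(b) *some $\bar x\in K$ satisfies $G(y,\bar x)\le\eta\|y-\bar x\|$ for all $y\in C$.*

**Proof.** Suppose that (a) fails. Let $\mathcal L$ be the set of convex $\eta$-Lipschitz functions on $K$; these functions are bounded. For $\Psi\in\mathcal L$, a nonempty finite set $A\subseteq C$ and $t\in\mathbb R$, put

$$G_\Psi(x,y)=G(x,y)+\Psi(y)-\Psi(x),\qquad v(\Psi)=\sup_{x\in C}\inf_{y\in C}G_\Psi(x,y),$$

$$S_\Psi(A,t)=\{y\in C:\ G_\Psi(x,y)\le t\ \ \forall x\in A\}.$$

Since (a) fails, $v(\Psi)\le0$ for all $\Psi\in\mathcal L$. Moreover,

$$S_\Psi(A,t)\ne\emptyset\quad\text{if }t>v(\Psi).\tag{2.5}$$

Indeed, if this set is empty, separation in $\mathbb R^A$ gives a convex combination of the convex functions $G_\Psi(x,\cdot)$, $x\in A$, that is at least $t$ on $C$. Concavity in the first variable then gives $v(\Psi)\ge t$.

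It suffices to find $\Psi\in\mathcal L$ and a point $\bar x\in K$ lying in the closure of $S_\Psi(A,t)$ for all $A$ and all $t>0$. Lower semicontinuity then gives $G_\Psi(x,\bar x)\le0$ for all $x\in C$, which implies (b).

*Case 1: $v(\Psi)<0$ for some $\Psi\in\mathcal L$.* Fix $\tau$ with $v(\Psi)<\tau<0$. We claim that for every $r>0$ some set $S_\Psi(A,\tau)$ is covered by finitely many balls of radius $r$. Otherwise we can choose inductively

$$x_n\in S_\Psi(\{c_0,x_1,\dots,x_{n-1}\},\tau)$$

at distance at least $r$ from $x_1,\dots,x_{n-1}$. Since $\Psi$ is bounded, $G(c_0,x_n)$ is bounded above. Along a subsequence on which $\Psi$ oscillates by at most $|\tau|/2$, we have $G(x_n,x_k)\le\tau/2$ for $n<k$. This subsequence satisfies (2.4), a contradiction.

By (2.5), the sets $S_\Psi(A,\tau)$ form a filter base. By the claim, an ultrafilter containing them contains sets of arbitrarily small diameter. It therefore converges in $K$, and its limit is the required point.

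*Case 2: $v(\Psi)=0$ for all $\Psi\in\mathcal L$.* Put $\eta_n=3^{-n}\eta$. Define $\Psi_n\in\mathcal L$ and $x_n\in C$ for $n\ge1$ inductively, so that

$$\Psi_n=\sum_{1\le k<n}\eta_k\|\cdot-x_k\|,\qquad\inf_{y\in C}G_{\Psi_n}(x_n,y)\ge-\frac{\eta_n}{n}.$$

Let $\Psi=\sum_{k\ge1}\eta_k\|\cdot-x_k\|\in\mathcal L$. Since $\sum_{k>n}\eta_k=\eta_n/2$, every $y\in C$ satisfies

$$G_\Psi(x_n,y)\ge G_{\Psi_n}(x_n,y)+\Big(\eta_n-\sum_{k>n}\eta_k\Big)\|y-x_n\|\ge-\frac{\eta_n}{n}+\frac{\eta_n}{2}\|y-x_n\|.$$

Hence $S_\Psi(\{x_n\},\eta_n/n)$ lies within distance $4/n$ of $x_n$. By (2.5), the sets $S_\Psi(A,t)$ with $t>0$ form a filter base, and we have just shown that it is Cauchy. Its limit is the required point. □

**Proof of Theorem 2.1.** Choose $\eta>0$ with $\lambda+2\eta<\varepsilon$. Put $\gamma=\lambda+\eta$ and $g=f(x_0,\cdot)$. To obtain (2.1), we first modify $f$ by setting

$$\tilde f(x,y)=f(x,y)\quad(y\ne x_0),\qquad\tilde f(x,x_0)=-g(x).$$

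By (ii), $\tilde f\le f$ and $\tilde f(x_0,\cdot)=g$. The function $\tilde f$ satisfies (ii). It also satisfies (i), because each $f(x,\cdot)$ has only been lowered at one point. We shall apply Lemma 2.1 with $K=\mathcal P$, $C=\mathcal P_0$, $c_0=\delta_{x_0}$ and

$$G(p,\nu)=\tilde f(p,\nu)+\gamma\big(m(\nu)-m(p)\big).$$

Only the assumption on sequences needs checking. Suppose that $(p_n)$ satisfies (2.4), with $G(p_n,p_k)\le-\delta<0$ for $n<k$. Since $G(c_0,p_n)=g(p_n)+\gamma m(p_n)$ is bounded above, both $g(p_n)$ and $m(p_n)$ are bounded. Let $s_n=p_n(D\setminus\{x_0\})$, and pass to a subsequence along which $g(p_n)$, $m(p_n)$ and $s_n$ converge.

The $p_n$ are separated and $\|p_n-c_0\|\le2s_n$, so $\lim s_n>0$. After discarding finitely many terms, write $p_n=(1-s_n)c_0+s_nq_n$ with $q_n\in\mathcal P_0$ and $q_n(\{x_0\})=0$. The moments $m(q_n)=m(p_n)/s_n$ are bounded, and

$$\|p_n-p_k\|\le\|q_n-q_k\|+2|s_n-s_k|,$$

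$$G(p_n,p_k)=s_ns_kf(q_n,q_k)+(1-s_n)g(p_k)-(1-s_k)g(p_n)+\gamma\big(m(p_k)-m(p_n)\big).$$

In the last line, the sum of the terms after the first tends to zero as $n,k\to\infty$. Thus a tail of $(q_n)$ is separated and satisfies $f(q_n,q_k)\le-\delta/2$ for $n<k$. This contradicts (iii).

Let $\mu$ be the measure given by the lemma. In case (a), put $\ell(y)=\tilde f(\mu,y)$. In case (b), the numbers $m(\mu)$ and $\tilde f(y,\mu)$ are finite, and we put $\ell(y)=-\tilde f(y,\mu)$. Note that $-\tilde f(y,x)\le\tilde f(x,y)\le f(x,y)$. In both cases, therefore, $\ell$ is real valued,

$$\ell(y)\le f(\mu,y)\quad\forall y\in D,\qquad\ell(x_0)=-f(x_0,\mu),\tag{2.6}$$

and $\ell(q)+\gamma(m(q)-m(\mu))+\eta\|q-\mu\|\ge0$ for all $q\in\mathcal P_0$. The last inequality says that

$$\inf_{q\in\mathcal P_0}\ \sup_{\psi\in\mathcal B}\ \big[\ell(q)+(\gamma m+\eta\psi)(q)-(\gamma m+\eta\psi)(\mu)\big]\ge0.$$

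The set $\mathcal B$ is convex, and compact for pointwise convergence. On $\mathcal B$ this convergence is uniform on compact sets, so the bracket is continuous in $\psi$ because $\mu$ is Radon. The bracket is also affine in each variable. Fan's minimax theorem [10] therefore gives a single $\psi\in\mathcal B$ for which it is nonnegative for all $q$.

Put $\varphi=\gamma m+\eta\psi$. Its Lipschitz constant is at most $\lambda+2\eta<\varepsilon$, and

$$\ell(y)+\varphi(y)-\varphi(\mu)\ge0,\quad\forall y\in D.$$

With (2.6), this gives (2.2), and hence (2.3). Taking $y=x_0$, we get

$$f(x_0,\mu)\le-\gamma m(\mu)+\eta\big(\psi(x_0)-\psi(\mu)\big)\le-\lambda m(\mu),$$

which is (2.1). □

**Remark 2.1.** If closed bounded subsets of $D$ are compact, then (iii) holds for every $f$. Indeed, a sequence with bounded first moments is then uniformly tight, so it has a convergent subsequence.

On any $D$, condition (iii) holds when $f(x,y)\ge g(y)-g(x)$ with $g$ lower bounded, since an escalating sequence would have $g(p_n)\to-\infty$. Under (i) and (1.1) one can take $g=f(x_0,\cdot)$. Thus the hypotheses of [2, Theorem 2.1] imply ours.

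The next result bounds the amount of mixing.

**Corollary 2.1.** *Let*

$$f(x,y)=g(y)-g(x)+\langle Au(x),u(y)\rangle,$$

*where $g:D\to\mathbb R$ is lower bounded and lower semicontinuous, $u:D\to\mathbb R^r$ is bounded and continuous, $r\ge0$, and $A$ is a skew-symmetric matrix. Then the conclusion of Theorem 2.1 holds with a measure supported on at most $r+1$ points.*

**Proof.** Conditions (i) and (ii) are clear. If $(p_n)$ were escalating, then $f(p_1,p_n)<0$ would show that $g(p_n)$ is bounded. Along a subsequence, $g(p_n)$ and $u(p_n)$ would converge, so that $f(p_n,p_k)\to0$. Hence (iii) holds.

Take $\mu$ and $\varphi$ from Theorem 2.1. By (2.1), $g$ is $\mu$-integrable. Put $\xi=u(\mu)$ and $\kappa=g+\varphi+\langle A\xi,u(\cdot)\rangle$. Since $\langle A\xi,\xi\rangle=0$, inequality (2.2) reads $\kappa(y)\ge\kappa(\mu)$ for all $y$. So $\mu$ is concentrated on the set $M$ of minimizers of $\kappa$. Conversely, every $p\in\mathcal P_0$ supported in $M$ with $u(p)=\xi$ satisfies (2.2).

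By Richter's theorem [17], the integrals of finitely many integrable functions on a probability space can be reproduced by a finitely supported probability measure on that space. Apply it on $M$ to $u$ and $w=f(x_0,\cdot)+\lambda m$. On the resulting finite set, minimize $w(p)$ over the polytope of probability vectors with $u(p)=\xi$. A minimizing vertex has at most $r+1$ nonzero coordinates, and it satisfies $w(p)\le w(\mu)\le0$. □

**Remark 2.2.** The case $r=0$ gives the known pure principles, with no loss in the constant. Let $f(x,y)\ge g(y)-g(x)$, with $g$ lower bounded and lower semicontinuous. Apply the corollary to $g(y)-g(x)$ on the closed set

$$E=\{x:\ g(x)+\varepsilon d(x_0,x)\le g(x_0)\}.$$

We obtain $\bar x\in E$ with $g(y)-g(\bar x)+\varepsilon d(\bar x,y)>0$ for $y\in E\setminus\{\bar x\}$. For $y\notin E$ the same inequality follows from

$$g(y)+\varepsilon d(x_0,y)>g(x_0)\ge g(\bar x)+\varepsilon d(x_0,\bar x).$$

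Hence $f(\bar x,y)+\varepsilon d(\bar x,y)>0$ for all $y\ne\bar x$, which is the principle of [5]. Under the hypotheses of [2], the choice $g=f(x_0,\cdot)$ gives (1.2).

**Example 2.1.** The bound $r+1$ is attained for every even $r\ge2$; recall that skew-symmetric matrices have even rank. Give $D=\mathbb Z/(r+1)\mathbb Z$ the discrete metric. Put $h(j+1,j)=1$, $h(j,j+1)=-1$, and $h=0$ elsewhere. The kernel of this skew matrix consists of the constant vectors, so its rank is $r$ and Corollary 2.1 applies.

If (2.2) holds for $h$ with a function $\varphi$ of oscillation at most $\varepsilon$, then

$$\mu(\{j+1\})-\mu(\{j-1\})=h(\mu,j)\ge-\varepsilon.$$

Start at a point of mass at least $1/(r+1)$ and move in steps of two. Every point is reached in at most $r$ steps, so every point has mass at least $1/(r+1)-r\varepsilon$. For $\varepsilon<1/(r(r+1))$, all $r+1$ points are therefore needed.

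Condition (iii) can often be checked on sequences of points. The following criterion is a one-sided form of the double limit condition, and its proof adapts the classical passage to convex hulls [11,18].

**Proposition 2.1.** *Let $f(x,y)\ge g(y)-g(x)+h(x,y)$, where $g$ is lower bounded and $h$ is bounded. Suppose that*

$$\lim_n\lim_kh(a_n,b_k)+\lim_k\lim_nh(b_k,a_n)\ge0\tag{2.7}$$

*for all bounded sequences $(a_n)$, $(b_k)$ in $D$ for which these limits exist. Then $f$ has no escalating sequence.*

**Proof.** Call a pair of bounded functions $U,V:X\times Y\to\mathbb R$ *admissible* if

$$\lim_n\lim_kU(a_n,b_k)+\lim_k\lim_nV(a_n,b_k)\ge0$$

whenever the limits exist. We first show that admissibility is preserved when $Y$ is replaced by the set of finitely supported probability measures on $Y$.

Take points $a_n\in X$ and such measures $q_k$ for which the limits exist. Let $Y_0$ be the countable union of the supports. Passing to a subsequence of $(a_n)$, we may assume that $w(y)=\lim_nV(a_n,y)$ exists for all $y\in Y_0$. Let $Z$ be the closure, in the product topology, of the set of vectors

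$$\big(w(y),U(a_1,y),U(a_2,y),\dots\big),\qquad y\in Y_0.$$

The space $Z$ is compact and metrizable. Each $z=(z_0,z_1,\dots)\in Z$ is the limit of the vectors associated with some sequence in $Y_0$. Admissibility, applied to that sequence and a suitable subsequence of $(a_n)$, gives $z_0+\liminf_nz_n\ge0$. A subsequence of the images of the $q_k$ converges weakly to a probability measure $Q$ on $Z$. By Fatou's lemma,

$$\lim_n\lim_kU(a_n,q_k)+\lim_k\lim_nV(a_n,q_k)=\lim_n\int(z_n+z_0)\,dQ\ge0,$$

as claimed. The definition is symmetric under the exchange of $(X,U)$ and $(Y,V)$, so we may next replace $X$ in the same way. Consequently (2.7) holds for sequences in $\mathcal P_0$ supported in a common ball.

Now suppose that $(p_n)$ is escalating, with $f(p_n,p_k)\le-\delta<0$ for $n<k$. Taking $n=1$ shows that $g(p_k)$ is bounded. Along a subsequence we thus have $h(p_n,p_k)\le-\delta/2$ for $n<k$. By Markov's inequality, $p_n(B)$ is uniformly close to $1$ when $B$ is a large ball. Since $h$ is bounded, we can choose $B$ so that the conditional measures $q_n=p_n(\,\cdot\mid B)$ satisfy $h(q_n,q_k)\le-\delta/4$ for $n<k$. Pass to a subsequence for which $\lim_n\lim_kh(q_n,q_k)$ exists. Then (2.7) fails with $a_n=q_n$ and $b_k=q_k$, a contradiction. □

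For example, let $u$ be a bounded map from $D$ into a Hilbert space, and let $A$ be a bounded skew-adjoint operator. Passing to weakly convergent subsequences shows that $h(x,y)=\langle Au(x),u(y)\rangle$ satisfies (2.7).

We turn to systems. Let $I$ be finite, let $(D_i,d_i)$ be nonempty complete metric spaces, and give $D=\prod_iD_i$ the sum metric. Write $x=(x^i,x_i)$, where $x^i$ collects the coordinates other than $x_i$.

The hypotheses of [2, Theorem 2.2] include $f_i(z,z_i)=0$ and $f_i(z,x_i)\le f_i(z,y_i)+f_i(y,x_i)$. Taking $y_i=z_i$ and then exchanging $y$ and $z$, we see that $f_i(z,x_i)$ does not depend on $z^i$. Those systems are therefore uncoupled. Theorem 2.1 allows interaction between the components.

**Theorem 2.2.** *Let $f_i(x,y_i)=c_i(x^i,y_i)-c_i(x)$, where*

$$c_i(x)=g_i(x_i)+\sum_{j\ne i}a_{ij}(x_i,x_j).$$

*Suppose that*

(i) *each $g_i$ is lower bounded and lower semicontinuous;*

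(ii) *each $a_{ij}$ is bounded and continuous, and $a_{ij}(s,t)=-a_{ji}(t,s)$;*

(iii) *$\lim_n\lim_ka_{ij}(s_n,t_k)=\lim_k\lim_na_{ij}(s_n,t_k)$ for all bounded sequences for which both sides exist.*

*Then, for $x^0\in D$ and $0<\lambda<\varepsilon$, there are Radon probability measures $\mu_i$ on $D_i$ such that*

$$\sum_i\int\big[f_i(x^0,s)+\lambda d_i(x_i^0,s)\big]\,d\mu_i(s)\le0\tag{2.8}$$

*and, with $\mu^i=\bigotimes_{j\ne i}\mu_j$,*

$$\int f_i\big((x^i,s),y_i\big)\,d\mu^i(x^i)+\varepsilon d_i(s,y_i)>0\tag{2.9}$$

*for all $i\in I$, all $s\in\operatorname{supp}\mu_i$ and all $y_i\ne s$.*

**Proof.** Put $f(x,y)=\sum_if_i(x,y_i)$ and $g(x)=\sum_ig_i(x_i)$. By (ii),

$$f(x,y)=g(y)-g(x)+h(x,y),\qquad h(x,y)=\sum_{i}\sum_{j\ne i}a_{ij}(y_i,x_j),$$

and $h$ is bounded, continuous and skew. It satisfies (2.7) with equality, as one sees by passing to subsequences along which the iterated limits of all summands exist. By Proposition 2.1, Theorem 2.1 applies and gives $\mu$ and $\varphi$. Let $L<\varepsilon$ be the Lipschitz constant of $\varphi$.

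As in the theory of finite zero-sum polymatrix games [4], we take for $\mu_i$ the marginals of $\mu$. Then (2.1) is (2.8), and it shows that $g$ is $\mu$-integrable. Put

$$\kappa_i(s)=g_i(s)+\sum_{j\ne i}\int a_{ij}(s,t)\,d\mu_j(t),\qquad\kappa(y)=\varphi(y)+\sum_i\kappa_i(y_i).$$

Since $\iint h\,d\mu\,d\mu=0$, inequality (2.2) reads $\kappa(y)\ge\kappa(\mu)$. Thus $\mu$-almost every $x$ minimizes $\kappa$. Varying only the $i$th coordinate, we find that $\mu_i$-almost every $s$ satisfies

$$\kappa_i(s)\le\kappa_i(y_i)+Ld_i(s,y_i),\quad\forall y_i\in D_i.$$

The set of such $s$ is closed, because $\kappa_i$ is lower semicontinuous. It therefore contains $\operatorname{supp}\mu_i$. The integral in (2.9) equals $\kappa_i(y_i)-\kappa_i(s)$, so (2.9) follows. □

## 3. Existence results for mixed equilibria on compact sets

Call $\mu\in\mathcal P$ a *mixed solution* of (EP) if $f(\mu,y)\ge0$ for all $y\in D$. On compact sets, [2, Proposition 3.2] obtains a solution of (EP) from (1.1) and semicontinuity in both variables. For mixed solutions, neither (1.1) nor upper semicontinuity is needed. The proof combines the usual compactness argument of minimax theory [10] with the alternative used above.

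**Proposition 3.1.** *Let $f$ satisfy (i) and (ii) of Theorem 2.1. Suppose that $D$ is compact or, more generally, that $f(x_0,\cdot)$ has compact sublevel sets for some $x_0$. Then (EP) has a mixed solution.*

**Proof.** Let $v=\sup_{p\in\mathcal P_0}\inf_{q\in\mathcal P_0}f(p,q)$. If $v>0$, some $p\in\mathcal P_0$ is a mixed solution. If $v\le0$, the argument for (2.5) shows that the closed sets

$$T(x,t)=\{\nu\in\mathcal P:\ f(x,\nu)\le t\},\qquad x\in D,\ t>0,$$

have the finite intersection property. The set $T(x_0,1)$ is uniformly tight by Markov's inequality, hence compact. So all these sets have a common element $\mu$. By (ii), $f(\mu,y)\ge-f(y,\mu)\ge0$ for all $y$. □

In the Euclidean setting of [2], this yields equal constants and an explicit perturbation, if one does not require the strict inequality (2.3).

**Corollary 3.1.** *Suppose that closed bounded subsets of $D$ are compact, and that $f$ satisfies (i) and (ii) of Theorem 2.1. Then, for all $x_0\in D$ and $\varepsilon>0$, some $\mu\in\mathcal P$ with finite first moment satisfies (2.1) and (2.2) with $\lambda=\varepsilon$ and $\varphi=\varepsilon d(x_0,\cdot)$.*

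**Proof.** Apply Proposition 3.1 to $F(x,y)=\tilde f(x,y)+\varepsilon(m(y)-m(x))$, with $\tilde f$ as in the proof of Theorem 2.1. The inequality $F(\mu,x_0)\ge0$ is (2.1), and it implies $m(\mu)<\infty$. Since $\tilde f\le f$, the inequalities $F(\mu,y)\ge0$ give (2.2). □

## 4. Equilibria on noncompact sets: sharpness of the assumptions

For $g:D\to\mathbb R$, put $f_g(x,y)=f(x,y)+g(y)-g(x)$. The hypotheses of [2, Theorem 2.1] pass from $f$ to $f_g$ whenever $g$ is lower bounded and lower semicontinuous. Within the following class, we determine exactly when the mixed principle has the same stability.

**Theorem 4.1.** *Let $f$ be bounded, zero on the diagonal, and lower semicontinuous in its second variable. Assume that the family $\{f(\cdot,y):y\in D\}$ is equicontinuous. Then the following are equivalent:*

(a) *$f(x,y)+f(y,x)\ge0$ for all $x,y\in D$, and $f$ has no escalating sequence;*

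(b) *the conclusion of Theorem 2.1 holds for $f_g$, for every lower bounded and lower semicontinuous $g:D\to\mathbb R$.*

**Proof.** Assume (a). Then $f_g$ satisfies (i) and (ii) of Theorem 2.1. If $(p_n)$ were escalating for $f_g$, then $g(p_n)$ would be bounded, because $f$ is bounded. A subsequence on which $g(p_n)$ has small oscillation would be escalating for $f$. Hence Theorem 2.1 gives (b).

Assume that (a) fails, and fix $x_0\in D$. Then there are $p_n\in\mathcal P_0$ and $\delta,M>0$ with

$$m(p_n)\le M,\qquad f(p_n,p_k)\le-\delta\quad(n<k).$$

Indeed, we take either an escalating sequence, or the constant sequence $(\delta_x+\delta_y)/2$ when $f(x,y)+f(y,x)<0$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and put $w(x)=\lim_{k\to\mathcal U}f(x,p_k)$. Then $w$ is bounded, and $w(p_n)\le-\delta$ for all $n$. By equicontinuity, $w$ is continuous and the convergence is uniform on compact sets. Since $f$ is bounded, it follows that

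$$\lim_{k\to\mathcal U}f(\mu,p_k)=w(\mu),\quad\forall\mu\in\mathcal P.$$

Choose $\varepsilon>0$ with $2\varepsilon M<\delta$, and let $g=w+\varepsilon m$. Suppose that (2.2) holds for $f_g$, with $m(\mu)<\infty$ and with $\varphi$ being $\varepsilon$-Lipschitz. We may assume $\varphi(x_0)=0$, so that $\chi=\varphi+\varepsilon m$ satisfies $0\le\chi\le2\varepsilon m$. Averaging (2.2) with respect to $p_k$ gives

$$0\le f(\mu,p_k)-w(\mu)+w(p_k)+\chi(p_k)-\chi(\mu)\le f(\mu,p_k)-w(\mu)-\delta+2\varepsilon M.$$

The right-hand side has a negative limit along $\mathcal U$, a contradiction. Thus (b) fails. □

**Corollary 4.1.** *The conclusion of Theorem 2.1 holds for every bifunction on $D$ satisfying (i) and (ii) if and only if all closed bounded subsets of $D$ are compact.*

**Proof.** Sufficiency follows from Remark 2.1. Suppose that some closed bounded set is not compact. By completeness, there are $r>0$ and a bounded sequence $(a_n)$ with $d(a_n,a_k)\ge2r$ for $n\ne k$. Put

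$$u_n=\max\{0,\,1-d(\cdot,a_n)/r\},\qquad f(x,y)=\sum_{n,k}\operatorname{sign}(n-k)\,u_n(x)u_k(y).$$

This is a version of the larger number game. At each point at most one $u_n$ is nonzero, so $f$ is bounded, skew and Lipschitz. The sequence $(\delta_{a_n})$ is escalating. By Theorem 4.1, the conclusion fails for some $f_g$, although $f_g$ satisfies (i) and (ii). □

Finally, the restriction $\lambda<\varepsilon$ cannot be removed from Theorem 2.1. This is so even in rank two, and even if $\varphi$ is allowed to have Lipschitz constant equal to $\varepsilon$.

**Example 4.1.** Give $D=\{x_0,b,a_1,a_2,\dots\}$ the discrete metric. Define $\pi:D\to\mathbb Z/3\mathbb Z$ by $\pi(x_0)=0$, $\pi(b)=1$ and $\pi(a_n)=2$. Let $\varepsilon=1/20$, $g(a_n)=\varepsilon/n$ and $g(x_0)=g(b)=0$. With $h$ as in Example 2.1 for $r=2$, put

$$f(x,y)=h(\pi(x),\pi(y))+g(y)-g(x).$$

This bifunction has the form considered in Corollary 2.1, so it satisfies (i)–(iii).

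Suppose that $\mu$ and an $\varepsilon$-Lipschitz $\varphi$ satisfy (2.1) with $\lambda=\varepsilon$, and (2.2). The oscillation of $g+\varphi$ is at most $1/10$. By the computation in Example 2.1, every fibre of $\pi$ has mass at least $1/3-1/5>0$. In particular, $x_0$ and some $a_n$ are atoms of $\mu$.

The nonnegative function $\kappa(y)=f(\mu,y)+\varphi(y)-\varphi(\mu)$ has $\mu$-integral zero, so it vanishes at all atoms. From $\kappa(x_0)=0$ and (2.1) we obtain

$$\varphi(\mu)-\varphi(x_0)=-f(x_0,\mu)\ge\varepsilon\,\mu(D\setminus\{x_0\}).$$

Since $\varphi\le\varphi(x_0)+\varepsilon$, this forces $\varphi(a_n)=\varphi(x_0)+\varepsilon\ge\varphi(a_{n+1})$. Therefore

$$\kappa(a_{n+1})=\kappa(a_{n+1})-\kappa(a_n)\le g(a_{n+1})-g(a_n)<0,$$

a contradiction. The last step, with $\varphi=0$, also shows that (EP) has no mixed solution. Thus this problem has neither an exact mixed solution nor, for small $\varepsilon$, a pure approximate one, yet Theorem 2.1 applies for all $0<\lambda<\varepsilon$.
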